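\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\w}{\bm w}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\q}{\bm q}
\newcommand{\f}{\bm f}
\newcommand{\ub}{\bm u}
\newcommand{\vb}{\bm v}
\newcommand{\Hb}{\bm H}
\newcommand{\zero}{\bm 0}
\newcommand{\norm}[1]{\|#1\|}

\title{Norm Growth and Convergence of Single-Neuron ReLU Networks in the Plane: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lee, Sim and Ye (2022) concerns a ReLU neuron with nonnegative inputs in $\mathbb R^2$ and positive labels. It asserts that gradient flow from an infinitesimal initialization has strictly increasing norm and converges to a global minimum of the square loss. We show that the assertion of global optimality is false: with three data, the limiting loss can exceed the optimum by any factor. We then give a short proof of a corrected theorem under the original assumptions. The norm increases, no deactivated datum returns, and the flow converges to a least-squares fit selected by an explicit pruning rule. This fit is globally optimal whenever the data are nearly realizable. For initializations that are small but nonzero, we also determine exactly when the norm increases for all time. The proof rests on one observation: in a basis adapted to the latest deactivation, both coordinates of the velocity stay positive.
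\end{abstract}

\section{Introduction}

A single ReLU neuron is the smallest model in which the activation pattern influences what gradient methods learn. Convergence can fail without assumptions on the inputs \citep{ys}, and the implicit bias is not described by a norm \citep{vs}. More can be said for structured data. For instance, \citet{lai} identify the limit on high-dimensional data with a linear regression on a subset of the sample.

\citet{lsy} study nonnegative inputs with positive labels. Their analysis culminates in the following statement, which is their Theorem~4.7 (``Global convergence for $d=2$''). In the plane, every nontrivial gradient flow with infinitesimal initialization has strictly increasing norm and tends to a global minimum. Their argument attaches a hyperrectangle and an ellipse to each activation region. It compares the convexity of the trajectory with that of the ellipse by reference to a figure, and excludes reactivation through a critical value of the norm. It ends by invoking their Theorem~3.6, according to which a local minimum with a larger set of support vectors has no larger loss.

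Theorems~3.6 and~4.7 of that paper are both false, so the main theorem cannot be proved as stated. We prove a corrected version that keeps its hypotheses and replaces ``the global minimum'' by the actual limit. Our contributions are the following.
\begin{itemize}
\item We refute both statements with three data (Proposition~\ref{prop:counter} and Example~\ref{ex:global}).
\item We prove norm growth, absence of reactivation and convergence together, from the signs of two coordinates. The same argument identifies the limit (Theorem~\ref{thm:main}).
\item We recover global optimality for realizable data, and more generally below a sharp threshold on the least-squares error (Corollary~\ref{cor:limit}).
\end{itemize}

Several ideas come from earlier work. The plan of activating all data and then following one linear flow per region is due to \citet{lsy}, as is the use of an eigenbasis for the first of these flows. Lemma~\ref{lem:quadrant} is the classical positivity of the exponential of a Metzler matrix. Applying it to the velocity is a standard device for competitive and cooperative systems \citep{hirsch,smith}. Our addition is the choice of basis in Lemma~\ref{lem:cross}, which removes the ellipses, the convexity comparison and the critical norm. The counterexample is close in spirit to those of \citet{hs} and \citet{bf}, in which two-layer networks stall at the linear regression estimator; the latter also uses three data. We know of no other proof or earlier correction of the planar theorem.

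All proofs are in Appendix~\ref{app}. They use no result from the cited papers.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. Inequalities between vectors, strict or not, hold in every coordinate. They refer to the standard basis unless another basis is named.

\paragraph{Gradient flows.}
For $\w\in\mathbb R^2$, the loss and the \emph{activated set} are
\[
L(\w)=\frac12\sum_{i=1}^n\big([\w^T\x_i]_+-y_i\big)^2,
\qquad S(\w)=\{i:\w^T\x_i>0\}.
\]
The line $\w^T\x_i=0$ is the \emph{activation boundary} of $\x_i$. For $S\subseteq[n]$, put
\[
\Hb_S=\sum_{i\in S}\x_i\x_i^T,\qquad
\q_S=\sum_{i\in S}y_i\x_i,\qquad
\f_S(\w)=\q_S-\Hb_S\w=\sum_{i\in S}(y_i-\w^T\x_i)\x_i .
\]
We drop the subscript when $S=[n]$, and write $\q(\w)=\q_{S(\w)}$. A \emph{gradient flow} is a locally absolutely continuous curve with $\w(0)=\w_0$ and
\[
\dot\w=\f_{S(\w)}(\w)\qquad\text{for almost every }t\ge0 .
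\]
Following \citet{lsy}, we call it \emph{nontrivial} if $\q(\w_0)>\zero$. Our proofs exhibit each flow under consideration as a finite concatenation of solutions of linear equations, so no existence or uniqueness theory for discontinuous equations is needed.

\paragraph{Training data.}
Throughout, we make the three assumptions of \citet{lsy} with $d=2$.
\begin{enumerate}[label=\textbf{A\arabic*},itemsep=0pt]
\item Every input satisfies $\x_i\ge\zero$ and $\x_i\ne\zero$.
\item Every label $y_i$ is positive.
\item The inputs span $\mathbb R^2$.
\end{enumerate}
In particular, $\x_i^T\x_j\ge0$ for all $i,j$, the matrix $\Hb$ is positive definite, and $\q>\zero$. Parallel inputs are allowed.

\section{Partitions and support vectors}

The activation boundaries cut the plane into sectors, called partitions, and $L$ is quadratic on each. If $\Hb_S$ is invertible, the \emph{virtual minimizer} $\w_S^*=\Hb_S^{-1}\q_S$ is the least-squares fit to the data in $S$. In particular, $\w^*=\Hb^{-1}\q$ is the fit to all the data. The \emph{support vectors} of a local minimum are the data that it activates. Having more of them does not imply a smaller loss.

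\begin{proposition}[More support vectors, larger loss]\label{prop:counter}
Let $M\ge1$, and take
\[
\x_1=(M,0),\quad \x_2=(1,1),\quad \x_3=(1,2),\qquad
(y_1,y_2,y_3)=\Big(2,\ \frac1M,\ 5M+\frac1M\Big).
\]
Then $\w^*=(1/M,\,2M)$ is a strict local minimum of $L$ with activated set $\{1,2,3\}$ and loss $(1+5M^2)/2$. The point $\w'=(1/M-5M,\,5M)$ is a strict local minimum with activated set $\{2,3\}$ and loss $2$.
\end{proposition}

This contradicts Theorem~3.6 of \citet{lsy}. The third equality in their proof replaces $y_i^2$ by $(\w^T\x_i-y_i)^2$ under the constraint $\w^T\x_i\le0$. That replacement can raise the minimum, whereas their argument needs it not to.

The partition in which gradient flow ends is determined by the following rule.

\begin{definition}[Pruning rule]\label{def:prune}
Start with $S=[n]$. While $\x_i^T\w_S^*<0$ for some $i\in S$, remove from $S$ the data that make the largest angle with $\w_S^*$. Denote the final $\w_S^*$ by $\widehat\w$.
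\end{definition}

The proof of Theorem~\ref{thm:main} shows that each $\Hb_S$ met by the rule is invertible.

\section{Gradient flow dynamics}

The \emph{$S$-flow from $\z$} is the solution of the linear equation $\dot\ub=\f_S(\ub)$ with $\ub(0)=\z$, continued for all $t\ge0$ regardless of activation boundaries. It converges to $\w_S^*$ if $\Hb_S$ is invertible. We call it \emph{expanding} if $\ub^T\dot\ub>0$ for all $t\ge0$.

\subsection{Weight initialization}

Near the origin all residuals are positive, so the flow quickly activates every datum. We treat both small nonzero initializations and their infinitesimal limit. The latter is the \emph{zero-initialized flow}: the gradient flow that leaves $\zero$ at time $0$ along the $[n]$-flow.

\begin{lemma}[Leaving the origin]\label{lem:start}
There is $\tau>0$ such that every nontrivial gradient flow with sufficiently small $\norm{\w_0}$ has strictly increasing norm on $[0,\tau]$, deactivates no datum there, and satisfies $\w(\tau)>\zero$. Moreover,
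\[
\w(\tau)\longrightarrow \z_0:=\int_0^\tau e^{-t\Hb}\q\,dt
\qquad\text{as }\norm{\w_0}\to0 .
\]
The zero-initialized flow has the same properties, with $\w(\tau)=\z_0$.
\end{lemma}

\subsection{Norm increasing property}

Signs alone can certify that a linear flow is expanding.

\begin{lemma}[Quadrant lemma]\label{lem:quadrant}
Let $\z\ne\zero$. Suppose that, in some orthonormal basis, $\z\ge\zero$, $\f_S(\z)>\zero$, and the off-diagonal entry of $\Hb_S$ is nonpositive. Then the $S$-flow from $\z$ satisfies $\dot\ub(t)>\zero$ in that basis for all $t\ge0$. In particular, it is expanding.
\end{lemma}

Suppose that the flow reaches the activation boundary of $\x_j$ at a point $\z$. Then $\z$ and $-\x_j$ are orthogonal, and we take them as coordinate axes. All active inputs now lie in the closed fourth quadrant, which gives the off-diagonal entry the required sign. This is the idea behind the next lemma.

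\begin{lemma}[Crossing lemma]\label{lem:cross}
Let a gradient flow have activated set $S$ on an interval $(r,s)$, and put $\z=\w(s)$. Suppose that $J=\{i:\z^T\x_i=0\}$ is a nonempty subset of $S$, and that $\z^T\f_S(\z)>0$. Let $S'=S\setminus J$, and let $\ub$ be the $S'$-flow from $\z$. Then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\ub$ is expanding, and $\ub(t)^T\x_i<0$ for all $i\notin S'$ and $t>0$.
\item $\w(s+t)=\ub(t)$ until $\ub$ reaches the activation boundary of a datum in $S'$.
\item $\Hb_S$ and $\Hb_{S'}$ are invertible. The data in $S$ at the largest angle from $\w_S^*$ are exactly those in $J$, and that angle is obtuse.
\end{enumerate}
\end{lemma}

Thus each crossing preserves expansion and performs one step of the pruning rule. To state the resulting theorem, call the data \emph{exceptional} if $\Hb\q=\lambda\q$ for some $\lambda>2\lambda_{\min}(\Hb)$.

\begin{theorem}[Convergence for $d=2$]\label{thm:main}
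Assume \textbf{A1}--\textbf{A3}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The zero-initialized flow converges to $\widehat\w$, never reactivates a datum that it has deactivated, and has strictly increasing norm on $[0,\infty)$.
\item There is $\delta>0$ such that every nontrivial gradient flow with $\norm{\w_0}<\delta$ also converges to $\widehat\w$ without reactivation. Unless the data are exceptional, its norm strictly increases on $[0,\infty)$. For exceptional data, the norm strictly increases on any prescribed interval $[0,T]$, with $\delta$ depending on $T$.
\end{enumerate}
\end{theorem}

The conclusion claimed by \citet{lsy} therefore holds exactly when $\widehat\w$ is a global minimum. The next result records what can be guaranteed about $\widehat\w$.

\begin{corollary}[Quality of the limit]\label{cor:limit}
Let $\ell=\min_{\w}\frac12\sum_{i}(\w^T\x_i-y_i)^2$ be the optimal loss of a linear neuron.
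\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $L(\widehat\w)\le\ell$.
\item If $\ell\le\frac12\min_i y_i^2$, then $\widehat\w$ is a global minimum of $L$. This holds in particular if $L$ attains the value $0$.
\item If $\widehat\w$ lies on no activation boundary, then it is a strict local minimum. Its set of support vectors is maximal under inclusion among those of local minima.
\end{enumerate}
\end{corollary}

\section{Examples}

The following exact examples show that each departure from the original statement is necessary.

\begin{example}[The limit need not be a global minimum]\label{ex:global}
For the data of Proposition~\ref{prop:counter}, the pruning rule stops at once. Every nontrivial flow with small initialization therefore converges to $\w^*$. Its loss is at least $(1+5M^2)/4$ times the optimum, and this factor is unbounded.

For $M=1$ the failure can be checked without Theorem~\ref{thm:main}. The inputs are $(1,0),(1,1),(1,2)$ and the labels are $2,1,6$. In the open positive quadrant,
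\[
\dot w_1=9-3w_1-3w_2,\qquad \dot w_2=13-3w_1-5w_2 .
\]
This linear field points strictly inward on all four sides of the rectangle $(0,4)\times(0,14/5)$. A flow started in the rectangle, however close to $\zero$, stays there and converges to $(1,2)$. But
\[
L(1,2)=3>2=L(-4,5).
\]
The trajectory meets no activation boundary, so the choice of subgradient is irrelevant.
\end{example}

\begin{example}[The conditions in Corollary~\ref{cor:limit} are needed]
Keep the inputs $(M,0),(1,1),(1,2)$, now with $0<M<1$ and labels $1+M^2,\ 3-M,\ 6+2M$. Then $\widehat\w=\w^*=(M,3)$, and
\[
L(\widehat\w)=\ell=\tfrac12(1+5M^2)>\tfrac12(1+M^2)^2=L(-4M,\,3+3M).
\]
Since $\ell/\min_i y_i^2\to\frac12$ as $M\to0$, the constant in (ii) cannot be increased.

With $M=1$ and labels $1,1,7$, the limit $\widehat\w=\w^*=(0,3)$ lies on an activation boundary. It is not even a local minimum, because $L(-\varepsilon,3)=3-\varepsilon+\varepsilon^2$ for small $\varepsilon\ge0$.
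\end{example}

\begin{example}[Exceptional data]
Take inputs $(2,1),(1,2)$ with both labels equal to $1$. The eigenvalues of $\Hb$ are $9$ and $1$, and $\Hb\q=9\q$. For small $\varepsilon>0$, the flow from $(2\varepsilon,\varepsilon)$ stays in the positive quadrant and satisfies
\[
\norm{\w(t)}^2=2\Big(\tfrac13-\big(\tfrac13-\tfrac{3\varepsilon}2\big)e^{-9t}\Big)^2+\tfrac{\varepsilon^2}{2}e^{-2t}.
\]
This eventually decreases. By formula~\eqref{eq:eigen} below, the same happens for every exceptional data set and every small $\w_0>\zero$ that is not parallel to $\q$.
\end{example}

\section{Conclusion and future work}

For a planar ReLU neuron with nonnegative inputs and positive labels, gradient flow from the origin performs a greedy pruning of the least-squares fit. A change of basis at each deactivation explains both the growth of the norm and the absence of reactivation. The pruning stops at the first fit with no negative prediction on the remaining data, even if discarding another datum would lower the loss. This is why the limit can fail to be globally optimal.

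\paragraph{Limitations.}
The condition in Corollary~\ref{cor:limit}(ii) is sufficient but not necessary. The crossing lemma is specific to the plane, where the weight and the deactivated input form a basis. In dimension three, \citet{lsy} observe reactivation numerically, so an extension would need further assumptions or a different description of the limit.

\appendix
\section{Proofs}\label{app}

\subsection{Partitions and support vectors}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
At $(1/M,2M)$ all predictions $\w^T\x_i$ are positive, and the residuals $y_i-\w^T\x_i$ are $1,-2M,M$. Since $\x_1-2M\x_2+M\x_3=\zero$, the gradient vanishes. At $\w'$ the predictions are $1-5M^2<0$, $y_2$ and $y_3$, so the gradient vanishes there too. Near either point $L$ is a strictly convex quadratic. The two losses are $\frac12(1+4M^2+M^2)$ and $\frac12y_1^2=2$.
\end{proof}

\subsection{Weight initialization}

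\begin{proof}[Proof of Lemma~\ref{lem:start}]
Put $\rho=\min_i y_i/(2\norm{\x_i})$ and $\tau=\rho/(2\norm{\q})$. In the ball $\norm{\w}\le\rho$, the residual of datum $i$ is at least $y_i/2$, and it is at most $y_i$ if the datum is active. Hence
\[
\tfrac12\q(\w)\le\f_{S(\w)}(\w)\le\q
\]
in this ball, and a flow with $\norm{\w_0}<\rho/2$ stays in the ball on $[0,\tau]$. On this interval $\dot\w\ge\zero$, so no prediction decreases and no datum is deactivated. Consequently, almost everywhere on $[0,\tau]$,
\[
\w^T\dot\w=\sum_{i\in S(\w)}(y_i-\w^T\x_i)\,\w^T\x_i>0,
\qquad
\dot\w\ge\tfrac12\q(\w_0)\ge(\mu,\mu),
\]
where $2\mu$ is the smallest positive entry of the vectors $y_i\x_i$. All predictions thus strictly increase, and the flow is obtained by adding each inactive datum when its prediction reaches $0$.

Let $t_0=\norm{\w_0}/\mu$, which is less than $\tau$ for small $\w_0$. On $(t_0,\tau]$ we have $\w>\zero$, so $\w$ is an $[n]$-flow there. Both $t_0$ and $\norm{\w(t_0)}\le\norm{\w_0}+t_0\norm{\q}$ tend to $0$ with $\norm{\w_0}$. Hence $\w(\tau)$ tends to the value at time $\tau$ of the $[n]$-flow from $\zero$, which is $\z_0$.

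The zero-initialized flow has initial velocity $\q>\zero$, so it activates all data immediately. The same estimates then apply with $t_0=0$ and with $\q$ in place of $\q(\w_0)$.
\end{proof}

\subsection{Norm increasing property}

\begin{proof}[Proof of Lemma~\ref{lem:quadrant}]
For $c=\operatorname{tr}\Hb_S$, the matrix $c\bm I-\Hb_S$ has nonnegative entries. Since $\ddot\ub=-\Hb_S\dot\ub$, the exponential series gives
\[
\dot\ub(t)=e^{-ct}e^{t(c\bm I-\Hb_S)}\f_S(\z)\ge e^{-ct}\f_S(\z)>\zero .
\]
Hence $\ub\ge\z$, and $\ub^T\dot\ub\ge\z^T\dot\ub>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Fix $j\in J$ and work in the orthonormal basis $\z/\norm{\z},\ -\x_j/\norm{\x_j}$, so that $\z=(\norm{\z},0)$. Since $\x_i^T\x_j\ge0$, the coordinates of $\x_i$ have signs
\begin{equation}\label{eq:signs}
(>0,\ \le0)\ \text{ for } i\in S',\qquad
(=0,\ <0)\ \text{ for } i\in J,\qquad
(<0,\ \le0)\ \text{ for } i\notin S .
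\end{equation}
So $\Hb_S$ and $\Hb_{S'}$ have the same off-diagonal entry $h=\sum_{i\in S'}x_{i1}x_{i2}\le0$.

We claim that the incoming velocity $\vb=\f_S(\z)$ is positive. By hypothesis, $v_1>0$. Since $\x_j$ is active on $(r,s)$, we have $w_2<0$ there, while $w_2(s)=0$. Thus $v_2\ge0$. Suppose that $v_2=0$. In the sum $v_2=\sum_{i\in S}(y_i-\z^T\x_i)x_{i2}$, the terms with $i\in J$ are negative. Some $i\in S'$ must then have $x_{i2}\ne0$, so $h<0$. It follows that $\ddot w_2(s^-)=-hv_1>0$. Together with $w_2(s)=\dot w_2(s^-)=0$, this gives $w_2>0$ just before $s$, a contradiction. Hence $\vb>\zero$, and by \eqref{eq:signs},
\begin{equation}\label{eq:positive}
\f_{S'}(\z)=\f_S(\z)-\sum_{i\in J}y_i\x_i\ \ge\ \f_S(\z)>\zero .
\end{equation}
Lemma~\ref{lem:quadrant} therefore applies to both the $S$-flow and the $S'$-flow from $\z$.

(i) The $S'$-flow is expanding and satisfies $\ub(t)>\zero$ for $t>0$. For $i\notin S'$, the nonzero vector $\x_i$ has nonpositive coordinates, so $\ub(t)^T\x_i<0$.

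(ii) Near $\z$, the activated set is $S$ where $w_2<0$ and $S'$ where $w_2\ge0$. By \eqref{eq:positive}, both fields are positive there. So $\w$ immediately enters the open partition with activated set $S'$. It solves the linear equation of $\ub$ until it leaves that partition. By (i), it can leave only through the boundary of a datum in $S'$.

(iii) By \eqref{eq:signs}, no multiple of a single input in $S'$ is positive. The positive vector $\f_{S'}(\z)$ lies in the span of these inputs, so they span $\mathbb R^2$. Thus $\Hb_{S'}$ and $\Hb_S$ are invertible. Both coordinates of the $S$-flow from $\z$ strictly increase, so its limit $\w_S^*$ lies in the open first quadrant. The inputs in $S$ lie in the closed fourth quadrant, and those on the negative second axis are exactly the ones in $J$. This gives the statement about angles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
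Lemma~\ref{lem:start} covers $[0,\tau]$. At time $\tau$ all data are active. The point $\w(\tau)$ equals $\z_0$ in (a), and is as close to $\z_0$ as we wish in (b).

\emph{Case 1: $\q$ is not an eigenvector of $\Hb$.}
Choose an orthonormal eigenbasis of $\Hb$ in which $\q>\zero$. In this basis $\z_0>\zero$ and $\f(\z_0)=e^{-\tau\Hb}\q>\zero$. For small $\delta$ the same inequalities hold at $\w(\tau)$. By Lemma~\ref{lem:quadrant}, the $[n]$-flow from $\w(\tau)$ is expanding.

The gradient flow follows it until it meets an activation boundary, if it ever does. By Lemma~\ref{lem:cross}, it then follows an expanding linear flow with a smaller activated set, along which all discarded data have negative predictions. The lemma therefore applies again at the next boundary, and so on. After fewer than $n$ crossings, $\w$ follows one expanding $S$-flow forever. Its norm strictly increases throughout, no datum is reactivated, and $\w(t)\to\w_S^*$.

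By Lemma~\ref{lem:cross}(iii), each crossing is one step of the pruning rule. The data in the final set $S$ remain active, so $\x_i^T\w_S^*\ge0$ for $i\in S$. The rule thus stops at $S$, and $\w_S^*=\widehat\w$.

\emph{Case 2: $\Hb\q=\lambda\q$.}
The $[n]$-flow from $\z_0=(1-e^{-\lambda\tau})\q/\lambda$ runs along the segment from $\z_0$ to $\q/\lambda$. This segment is a compact subset of the standard open positive quadrant. Since $\norm{e^{-t\Hb}}\le1$, the $[n]$-flow from $\w(\tau)$ also stays in that quadrant for small $\delta$. Hence no datum is deactivated, and $\w(t)\to\q/\lambda=\widehat\w$.

Let $\lambda'$ be the other eigenvalue of $\Hb$, and put $c=\norm{\q}/\lambda$. In an orthonormal eigenbasis starting with $\q/\norm{\q}$, we have $\w(\tau+t)=(c-ae^{-\lambda t},\ be^{-\lambda't})$ for constants $a,b$. So at time $\tau+t$,
\begin{equation}\label{eq:eigen}
\w^T\dot\w=\lambda a\,(c-ae^{-\lambda t})\,e^{-\lambda t}-\lambda'b^2e^{-2\lambda't}.
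\end{equation}
In (a), $(a,b)=(ce^{-\lambda\tau},0)$, and \eqref{eq:eigen} is always positive. In (b), $(a,b)$ tends to this pair as $\delta\to0$. The first term is then at least $\kappa e^{-\lambda t}$ for a fixed $\kappa>0$, while $b\to0$. For small $\delta$, \eqref{eq:eigen} is therefore positive on any prescribed bounded interval. If the data are not exceptional, then $\lambda\le2\lambda'$, and it is positive for all $t\ge0$.
\end{proof}

\subsection{Quality of the limit}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Let $[n]=S_0\supset\dots\supset S_m$ be the sets of the pruning rule, and put
\[
L_k(\w)=\frac12\sum_{i\in S_k}(\w^T\x_i-y_i)^2+\frac12\sum_{i\notin S_k}y_i^2 .
\]

(i) For $k<m$, the data removed from $S_k$ have negative predictions at $\w_{S_k}^*$. Hence
\[
\min L_{k+1}\le L_{k+1}(\w_{S_k}^*)<L_k(\w_{S_k}^*)=\min L_k .
\]
Along the last piece of the flow $L=L_m$. By continuity, $L(\widehat\w)=\min L_m\le\min L_0=\ell$.

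(ii) If $\w$ activates all data, then $L(\w)=L_0(\w)\ge\ell$. Otherwise $L(\w)\ge\frac12\min_iy_i^2\ge\ell$. Now apply (i). Finally, $L(\w)=0$ forces $\w^T\x_i=y_i$ for all $i$, and hence $\ell=0$.

(iii) Near $\widehat\w$, the loss equals the strictly convex quadratic $L_m$, so $\widehat\w$ is a strict local minimum. Order the input directions by angle. They lie in one quadrant, so every activated set is an initial or a final segment of this order. The $S_k$ are nonempty activated sets, and each step removes exactly one direction. They are therefore the only activated sets that contain $S_m$.

Suppose that a local minimum $\w$ has activated set $S_k$. Near $\w$, each datum outside $S_k$ has prediction less than $y_i$, so it contributes at most $\frac12y_i^2$ to $L$. Thus $L\le L_k$ near $\w$, with equality at $\w$. Then $\w$ is a local minimum of $L_k$, so $\w=\w_{S_k}^*$. For $k<m$ this point has a negative prediction on $S_k$, which is impossible. Hence $k=m$.
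\end{proof}

\end{document}
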